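\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\LukA}{\textnormal{\L}\forall}
\newcommand{\RPLA}{\textnormal{RPL}\forall}
\newcommand{\GL}{\textnormal{G\L}\forall}
\newcommand{\Gn}[1]{\textnormal{G}^{#1}\textnormal{\L}\forall}
\newcommand{\HL}{\textnormal{H\L}\forall}
\newcommand{\HRP}{\textnormal{HRP}\forall}
\newcommand{\sub}[3]{[#1]^{#2}_{#3}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ch}{\textnormal{(ch)}}
\newcommand{\sk}{\textnormal{(sk)}}
\newcommand{\OH}{\Omega_{\mathrm H}}

\begin{document}

\title[A repetition-free calculus with choice terms for RPL$\forall$]
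{A repetition-free hypersequent calculus with choice terms and admissible cut
for first-order rational Pavelka logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Abstract. }
We extend Gerasimov's hypersequent calculus $\Gn3$ for first-order rational
Pavelka logic by choice function symbols and by one rule, which adds atomic
sequents only. The resulting calculus $\Gn4$ has no structural rules, and its
rules are repetition-free and height-preserving invertible. Unlike $\Gn3$, it
admits cut. On sentences of the original signature (assumed to have a unary
predicate symbol and infinitely many function symbols of each arity), it is sound
for the standard semantics and has the following strength. With a suitable
infinite set of choice symbols, it proves exactly the theorems of H\'ajek's
Hilbert-type calculus. With all choice symbols, it proves strictly more, namely
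the closure of these theorems under modus ponens and de-Skolemization. With at
most one choice symbol for each quantifier of the sentence to be proved, it lies
strictly between $\Gn3$ and H\'ajek's calculus.
\medskip
\end{quote}
}

\section{Introduction}

This paper deals with cut-free proofs in first-order infinite-valued
{\L}ukasiewicz logic $\LukA$ and in first-order rational Pavelka logic $\RPLA$,
which adds rational truth constants to $\LukA$. Their valid sentences are not
recursively enumerable \cite{Sc}. The usual measure of strength for a finitary
calculus is therefore given by H\'ajek's Hilbert-type calculi $\HL$ and $\HRP$
\cite{Ha}, the second of which is conservative over the first \cite{HPS}.

Baaz and Metcalfe \cite{BM} introduced a hypersequent calculus $\GL$ with
structural rules. With cut it is equivalent to $\HL$, and without cut it is
weaker. They also gave a cut-free calculus for the one-variable fragment.
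Gerasimov removed the structural rules in his calculi $\Gn1$ and $\Gn2$
\cite{Ger17}. He then found a calculus $\Gn3$ \cite{Ger18,Ger20} that proves all
sentences provable in $\GL$, $\Gn1$, or $\Gn2$. Its rules are invertible and
\emph{repetition-free}: no premise mentions the same multiset of formulas twice.
Infinitary extensions of these calculi, and provability up to an error $1/n$, are
studied in \cite{BM,Ger20,Wei}.

The calculus $\Gn3$ turned out to be conservative over $\GL$ \cite{Ger23}. So it
does not admit cut, and it misses theorems of $\HL$ as simple as
$\exists x(P(x)\to\forall yP(y))$.

We remove this defect by enlarging the set of terms. Our calculus $\Gn4$ consists
of the six rules of $\Gn3$, unchanged, and one rule for new function symbols,
called choice symbols. Call a sentence \emph{pure} if it is written in the original
signature, which we assume to have a unary predicate symbol and infinitely many
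function symbols of each arity. We prove the following.

(1) $\Gn4$ has no structural rules, and all its rules are repetition-free and
height-preserving invertible. Its axioms are recognizable in polynomial time.
Every non-atomic formula in a proof is an instance of a subformula of the root.
Every provable pure sentence is valid.

(2) Cut is admissible for $\Gn4$.

(3) Restricted to a certain infinite set of choice symbols, $\Gn4$ proves exactly
the pure sentences provable in $\HRP$.

(4) Without this restriction, $\Gn4$ proves strictly more pure sentences than
$\HRP$. They form the closure of the theorems of $\HRP$ under modus ponens and
de-Skolemization. In particular, de-Skolemization is not admissible for $\HRP$,
although it preserves validity \cite{BM}.

(5) Restricted to finitely many choice symbols computed from the pure sentence to
be proved, $\Gn4$ is strictly stronger than $\Gn3$ and strictly weaker than
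$\HRP$, and it admits cuts on instances of subformulas of that sentence.

The price of (2)--(4) is that the terms used in the quantifier rules range over an
infinite set of new symbols. These terms contain no logical symbols, but they
carry the information that cut formulas would otherwise carry. In (5) the new
symbols are fixed before the search begins.

Choice symbols and their critical inequalities adapt Hilbert's
$\varepsilon$-terms and critical formulas \cite{HB}. For intermediate logics, such
terms are studied by Baaz and Zach \cite{BZ}, and their conservativity is related
to Skolemization in \cite{BG}. Strict sequents come from Ciabattoni, Ferm\"uller,
and Metcalfe \cite{CFM}, and fair tactics from \cite{Ger17,Ger18}. Our comparison
with $\HRP$ rests on the witnessed completeness theorem of H\'ajek and Cintula
\cite{HC}.

Section~\ref{S:calc} defines $\Gn4$ and shows that it is sound.
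Section~\ref{S:inv} treats invertibility. Section~\ref{S:tact} proves a
completeness theorem for proof search under any fair tactic and derives (2).
Section~\ref{S:hilb} contains (3) and (4), and Section~\ref{S:loc} contains (5).
We first fix the syntax and semantics and list the known facts that we use.

\smallskip
The \emph{basic} signature is countable and contains a unary predicate symbol $P$
and infinitely many function symbols of each arity $n\geqslant0$. In addition,
there are countably many constants called \emph{parameters}, and the choice
symbols of Section~\ref{S:calc}. A formula is \emph{pure} if all its predicate and
function symbols are basic. Atomic formulas are predicate symbols with arguments
and truth constants $\bar r$ for rational $r\in[0,1]$. The \emph{logical symbols}
are $\to$, $\forall$, and $\exists$. We write $\sub Axt$ for the result of
substituting $t$ for the free occurrences of $x$ in $A$.

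A \emph{value space} is a linearly ordered vector space $V$ over $\mathbb Q$ with
a distinguished element $1>0$. An \emph{interpretation} over $V$ has a nonempty
domain, interprets function symbols by functions on it, and interprets predicate
symbols by functions with values in the interval $[0,1]_V$. Under a valuation of
the variables,
\[
|\bar r|=r,\quad |A\to B|=\min(1,\,1-|A|+|B|),\quad
|\forall xA|=\inf_x|A|,\quad |\exists xA|=\sup_x|A|,
\]
provided that these values exist. We use the definable connectives $\neg$,
$\wedge$, $\vee$, with values $1-|A|$, minimum, and maximum, and the powers $A^n$,
with value $\max(0,1-n(1-|A|))$.

An interpretation is \emph{safe} if all formulas have values under all valuations.
A formula is \emph{witnessed} in an interpretation if, under all valuations, all
its subformulas have values and the infima and suprema defining them are attained.
An interpretation is \emph{witnessed} if all formulas of its signature are
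witnessed in it, and \emph{real} if $V=\mathbb R$. A sentence is \emph{valid} if
its value is $1$ in all real interpretations. A \emph{model} of a set of sentences
is an interpretation giving each of them the value $1$.

\smallskip\textbf{F1.}
If a Boolean combination of linear inequalities with rational coefficients is
solvable in some value space, then it is solvable in $\mathbb R$. If every finite
part of a set of such combinations is solvable in $\mathbb R$, then the whole set
is solvable in some value space. The first claim holds because the first-order
theory of value spaces is complete, and the second follows by compactness.

\smallskip\textbf{F2} (\cite{Ha,HC}).
Let $T\cup\{A,B\}$ be a set of pure sentences.
(a)~If $T\vdash_{\HRP}A$, then $|A|=1$ in every safe model of $T$.
(b)~If $|A|=1$ in every witnessed model of $T$, then $T\vdash_{\HRP}A$.
(c)~If $T,B\vdash_{\HRP}A$, then $T\vdash_{\HRP}B^n\to A$ for all sufficiently
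large~$n$.

The cited results are stated for MV-chains, with $\HRP$ viewed as $\HL$ plus the
bookkeeping axioms for truth constants. They give F2 because every nontrivial
MV-chain is the unit interval of a linearly ordered abelian group \cite{Ch}, and
passing to the divisible hull preserves attained extrema. The bookkeeping axioms
force $|\bar r|=r$, since for $n\geqslant2$ the only solution of
$1-e=\min(1,(n-1)e)$ is $e=1/n$.

\smallskip\textbf{F3} (\cite{Mc}).
Every continuous piecewise linear function $[0,1]^n\to[0,1]$ with integer
coefficients is expressed by a formula built with $\to$ and $\bar0$. By F1, the
same formula expresses it over every value space.

\section{The repetition-free calculus $\Gn4$ and its soundness}\label{S:calc}

As in \cite{Ger18}, we use \emph{semipropositional variables} of type~1, denoted
by $\fp$, and of type~0, denoted by $\fq$. An \emph{hs-interpretation} is an
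interpretation that also gives each $\fp$ a value $\leqslant1$ and each $\fq$ a
value $\geqslant0$ in its value space.

An \emph{ordinary sequent} $\Gamma\To\Delta$ is a pair of finite multisets of
sentences and semipropositional variables. (Parameters take the place of free
variables.) A \emph{strict sequent} $\Gamma\prec\Delta$ is a pair of finite
multisets of atomic sentences. A \emph{hypersequent} is a finite multiset of
sequents of these two kinds, written $S_1\mid\dots\mid S_n$. A sequent is
\emph{atomic} if it has no logical symbols.

Put $\|\Gamma\|=\sum_{F\in\Gamma}(|F|-1)$. The sequent $\Gamma\To\Delta$ is
\emph{true} if $\|\Gamma\|\leqslant\|\Delta\|$, and $\Gamma\prec\Delta$ is
\emph{true} if $\|\Gamma\|<\|\Delta\|$. A hypersequent is true if one of its
sequents is, and \emph{valid} if it is true in all real hs-interpretations. A
sentence $A$ is identified with the hypersequent ${\To A}$.

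An \emph{assignment} gives values, in the permitted ranges, to the
semipropositional variables and to the atomic sentences other than truth
constants. It determines a \emph{term interpretation}: the hs-interpretation with
these values whose domain consists of the closed terms, each denoting itself.

\smallskip
A \emph{criterion} is a nonempty finite list $\bK=(K_1,\dots,K_m)$ in which each
$K_i$ is a nonempty finite list of expressions $\Gamma\To\Delta$. Here $\Gamma$
and $\Delta$ are finite multisets of atomic formulas, which may contain individual
variables but no parameters. The value of $\bK$ is
\[
\|\bK\|=\min_{1\leqslant i\leqslant m}\ \max_{(\Gamma\To\Delta)\in K_i}
\bigl(\|\Delta\|-\|\Gamma\|\bigr).
\]
A \emph{transversal} of $\bK$ is a list $(\Pi_i\To\Sigma_i)_{i\leqslant m}$ whose
$i$th entry belongs to $K_i$. By distributivity,
\begin{equation}\label{E:trans}
\|\bK\|=\max_{\text{transversals}}\ \min_{1\leqslant i\leqslant m}
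\bigl(\|\Sigma_i\|-\|\Pi_i\|\bigr).
\end{equation}

Let $\Omega_0=\varnothing$. Let $\Omega_{n+1}$ consist of function symbols
$w[\bK,x,\vec y\,]$, where $\bK$ is a criterion over the basic signature and
$\Omega_n$, and $x,\vec y$ is a list of distinct variables containing all those of
$\bK$. The arity of this symbol is the length of $\vec y$. The elements of
$\Omega=\bigcup_n\Omega_n$ are the \emph{choice symbols}, and the \emph{level} of
$w$ is the least $n$ with $w\in\Omega_n$.

A subset of $\Omega$ is \emph{closed} if, with each symbol, it contains all choice
symbols occurring in the criterion of that symbol. The letter $W$ always denotes a
closed set. We speak of $W$-terms, $W$-formulas, and $W$-hypersequents when all
choice symbols in them belong to $W$. An interpretation of the basic symbols, the
parameters, and $W$ is \emph{$W$-regular} if
\begin{equation}\label{E:reg}
\|\bK(w(\vec e\,),\vec e\,)\|\leqslant\|\bK(d,\vec e\,)\|
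\end{equation}
for each $w=w[\bK,x,\vec y\,]\in W$ and all elements $d,\vec e$ of the domain.
For closed terms $\vec s$ and $t$, the condition
$\|\bK(w(\vec s\,),\vec s\,)\|\leqslant\|\bK(t,\vec s\,)\|$ on assignments is the
\emph{critical inequality} of the pair $(w(\vec s\,),t)$. It is a Boolean
combination of linear inequalities.

The \emph{logical rules} of $\Gn4$ are the rules of $\Gn3$ from \cite{Ger18}:
\begin{gather*}
\frac{\cG\mid\Gamma,\fp\To\Delta\mid B\To\fp,A}
     {\cG\mid\Gamma,A\to B\To\Delta}\,({\to}{\To})
\qquad
\frac{\cG\mid\Gamma\To\Delta;\quad\cG\mid\Gamma,A\To B,\Delta}
     {\cG\mid\Gamma\To A\to B,\Delta}\,({\To}{\to})
\\[\medskipamount]
\frac{\cG\mid\Gamma,\fp\To\Delta\mid\forall xA\To\fp\mid\sub Axt\To\fp}
     {\cG\mid\Gamma,\forall xA\To\Delta}\,(\forall{\To})
\qquad
\frac{\cG\mid\Gamma\To\sub Axa,\Delta}
     {\cG\mid\Gamma\To\forall xA,\Delta}\,({\To}\forall)
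\\[\medskipamount]
\frac{\cG\mid\Gamma\To\fq,\Delta\mid\fq\To\exists xA\mid\fq\To\sub Axt}
     {\cG\mid\Gamma\To\exists xA,\Delta}\,({\To}\exists)
\qquad
\frac{\cG\mid\Gamma,\sub Axa\To\Delta}
     {\cG\mid\Gamma,\exists xA\To\Delta}\,(\exists{\To})
\end{gather*}
Here the \emph{proper term} $t$ is any closed term. The \emph{proper symbol},
that is, $\fp$, $\fq$, or the parameter $a$, must be absent from the conclusion.

There is one more rule. Take $w=w[\bK,x,\vec y\,]$ and closed terms $\vec s,t$.
Let $(\Pi_i\To\Sigma_i)_{i\leqslant m}$ be a transversal of
$\bK(w(\vec s\,),\vec s\,)$, and let $(\Gamma_j\To\Delta_j)_{j\leqslant n}$ be one
of the lists that make up $\bK(t,\vec s\,)$. The \emph{choice rule} is
\[
\frac{\cG\mid\Pi_i,\Delta_j\prec\Sigma_i,\Gamma_j
\qquad(1\leqslant i\leqslant m,\ 1\leqslant j\leqslant n)}{\cG}\ \ch.
\]
We call the set of strict sequents added in its $mn$ premises a \emph{block} of
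the pair $(w(\vec s\,),t)$. Each pair has finitely many blocks.

A hypersequent is an \emph{axiom} if no real assignment falsifies all its atomic
sequents. This is the axiom condition of $\Gn3$, now read with both kinds of
sequents. It says that a system of strict and nonstrict linear inequalities is
unsolvable, so linear programming decides it in polynomial time.

The calculus $\Gn4[W]$ uses only $W$-hypersequents, $W$-terms, and $w\in W$. We
write $\vdash_W$ for provability in it, and put $\Gn4=\Gn4[\Omega]$. On
hypersequents without strict sequents, $\Gn4[\varnothing]$ is $\Gn3$. All seven
rules are repetition-free. Since $\ch$ adds only atomic sequents, every non-atomic
sentence in a proof results from a subformula of the root by substitution of
closed terms.

\smallskip\noindent\textbf{Example} (cf.\ the use of $\varepsilon$-terms in
\cite{BZ}).
Let $A=\exists x(P(x)\to P(g(x)))$, and let $w$ be the nullary choice symbol whose
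criterion consists of ${\To P(x)}$ alone. Apply $({\To}\exists)$ backward to
${\To A}$ with the term $w$, and then apply $({\To}{\to})$. With
$\cG=({\To\fq}\mid\fq\To A)$, the leaves are $\cG\mid{\fq\To}$ and
$\cG\mid\fq,P(w)\To P(g(w))$. The first is an axiom. The second becomes an axiom
when $\ch$ adds $P(g(w))\prec P(w)$ to it.

\begin{lemma}\label{L:block}
An assignment satisfies the critical inequality of a pair iff it falsifies at
least one sequent in each block of the pair.
\end{lemma}

\begin{proof}
Write the left side of the inequality as in \eqref{E:trans}, and the right side by
definition. The inequality then says that, for each transversal and each list as
in $\ch$, there are $i$ and $j$ with
$\|\Sigma_i\|-\|\Pi_i\|\leqslant\|\Delta_j\|-\|\Gamma_j\|$. This last inequality
says that $\Pi_i,\Delta_j\prec\Sigma_i,\Gamma_j$ is false.
\end{proof}

The values of criteria include $0$ and are closed under $\min$, $-$, $+$, and
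$\max$, by the following constructions. The empty expression $\To$ gives $0$, and
concatenation gives $\min(\bK,\bL)$. By \eqref{E:trans}, we get $-\bK$ by listing
the transversals of $\bK$ with the two sides of every entry interchanged. The
criterion $\bK+\bL$ has one list for each pair of lists $K\in\bK$, $L\in\bL$; it
consists of all $\Gamma,\Pi\To\Delta,\Sigma$ with $(\Gamma\To\Delta)\in K$ and
$(\Pi\To\Sigma)\in L$. Finally, $\max(\bK,\bL)=-\min(-\bK,-\bL)$.

To each parameter-free formula $A$ we assign a criterion $A^\circ$ whose variables
are free in $A$. If $A$ is atomic, then $A^\circ$ consists of ${\To A}$ alone. Put
\[
(A\to B)^\circ=\min(0,\,B^\circ-A^\circ),\qquad
(QxB)^\circ=\sub{B^\circ}{x}{w(\vec y\,)}.
\]
Here $\vec y$ lists the free variables of $QxB$ in a fixed order, and the symbol
$w$ \emph{associated} with $QxB$ is $w[B^\circ,x,\vec y\,]$ if $Q=\forall$ and
$w[-B^\circ,x,\vec y\,]$ if $Q=\exists$.

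Let $\Omega(A)$ be the set of symbols associated with subformulas of $A$. For pure
$A$, this set is closed, is computable from $A$, and has at most one element for
each quantifier occurrence in $A$. Let $\OH$ be the union of the sets $\Omega(A)$
over all pure formulas $A$. It is closed as well.

\begin{lemma}\label{L:circ}
Let $A$ be a parameter-free $W$-formula with $k$ quantifier occurrences, and let
$\Omega(A)\subseteq W$.

$(1)$ In every $W$-regular interpretation, $A$ is witnessed and
$|A|-1=\|A^\circ\|$. The extremum defining a subformula $QxB$ is attained at the
value of $w(\vec y\,)$, where $w$ is the associated symbol.

$(2)$ If a real interpretation satisfies all inequalities \eqref{E:reg} for $W$
with $\varepsilon\geqslant0$ added on the right, then $|A|-1$ and $\|A^\circ\|$
differ by at most $k\varepsilon$ under every valuation.
\end{lemma}

\begin{proof}
We prove both assertions by induction on $A$. The atomic case is clear. We have
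$|B\to C|-1=\min(0,|C|-|B|)$. This gives (1) for an implication and shows that the
errors in (2) at most add up.

Let $A=QxB$. In (1), $|B|-1=\|B^\circ\|$ for all values of $x$, and by
\eqref{E:reg} the required extremum of $\|B^\circ\|$ is attained at $w(\vec y\,)$.
In (2), the extrema of $|B|-1$ and $\|B^\circ\|$ over $x$ differ by at most
$(k-1)\varepsilon$, and the second is within $\varepsilon$ of $\|A^\circ\|$.
\end{proof}

We say that $W$ is \emph{adequate} for a $W$-formula if that formula is witnessed
in all $W$-regular interpretations. It is adequate for a $W$-hypersequent if it is
adequate for all sentences in it. The formulas for which $W$ is adequate include
the atomic $W$-formulas, and are closed under taking subformulas, forming
implications, and substituting closed $W$-terms. Hence adequacy passes from the
conclusion of a rule of $\Gn4[W]$ to its premises. Every formula is an instance of
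a parameter-free one, so Lemma~\ref{L:circ} yields:
\begin{itemize}
\item $\Omega$ is adequate for all formulas;
\item $\OH$ is adequate for all formulas without choice symbols;
\item $\Omega(A)$ is adequate for $A$ whenever $A$ is pure.
\end{itemize}
If $W$ is adequate for $\cH$, then $\vDash_W\cH$ means that $\cH$ is true in all
$W$-regular hs-interpretations over all value spaces.

\begin{lemma}\label{L:sound}
If $W$ is adequate for $\cH$ and $\vdash_W\cH$, then $\vDash_W\cH$.
\end{lemma}

\begin{proof}
By F1, axioms are true over every value space. Suppose a $W$-regular
hs-interpretation falsifies the conclusion of a rule. We falsify a premise by
changing at most the value of the proper symbol. Such a change preserves
regularity, because criteria contain neither parameters nor semipropositional
variables.

For $\ch$, use Lemma~\ref{L:block}. For $({\To}{\to})$, the left premise is false
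if $|A|\leqslant|B|$, and the right premise is false otherwise. For
$({\To}\forall)$ and $(\exists{\To})$, let $a$ denote a point at which the extremum
is attained.

For the remaining rules, let $c$ be the value of the principal formula, and let
$2\eta>0$ be the amount by which the left side of the principal sequent exceeds
the right side. For $({\to}{\To})$ and $(\forall{\To})$, put $|\fp|=c-\eta$. For
$({\To}\exists)$, put $|\fq|=c+\eta$. The sequent containing $\Gamma$ and $\Delta$
remains false. The other new sequents are false because, respectively,
\[
|\fp|<c\leqslant1-|A|+|B|,\qquad |\fp|<c\leqslant|\sub Axt|,\qquad
|\fq|>c\geqslant|\sub Axt|.\qedhere
\]
\end{proof}

A real interpretation need not attain its extrema, so it may have no regular
expansion. We get around this by a compactness argument like the one used for the
approximate Herbrand theorem in \cite{BM}.

\begin{theorem}[soundness of $\Gn4$]\label{T:sound}
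Every $\Gn4$-provable hypersequent without choice symbols is valid.
\end{theorem}

\begin{proof}
Suppose a real hs-interpretation $M$ falsifies a hypersequent $\cH$ without choice
symbols. The values of a criterion are bounded. So, by recursion on level, we can
expand $M$ to an interpretation $M_n$ of all choice symbols that satisfies
\eqref{E:reg} up to $1/n$. There are countably many atomic sentences, so the
values of all of them converge along some subsequence of $(M_n)$. Let $N$ be the
term interpretation given by these limits and by the values of the
semipropositional variables in $M$.

The value of a criterion depends continuously on the values of its atomic
formulas. Hence $N$ satisfies all critical inequalities, which means that it is
$\Omega$-regular. Each sentence in $\cH$ has the form $B(\vec a\,)$, where $B$ is
pure and $\vec a$ are parameters. By Lemma~\ref{L:circ}, taking the limit along
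the subsequence,
\[
|B(\vec a\,)|_N-1=\|B^\circ(\vec a\,)\|_N=\lim\|B^\circ(\vec a\,)\|_{M_n}
=|B(\vec a\,)|_M-1 .
\]
Thus $N$ falsifies $\cH$, and $\cH$ is unprovable by Lemma~\ref{L:sound}.
\end{proof}

\section{Invertibility of the rules of $\Gn4$}\label{S:inv}

A one-premise rule is \emph{hp-admissible} (height-preserving admissible) if every
proof of its premise can be turned into a proof of its conclusion of no greater
height. A rule is \emph{hp-invertible} if the passage from its conclusion to any
of its premises is hp-admissible. The arguments of this section follow
\cite[Section~3]{Ger18}; we check that the choice rule does not disturb them.

Criteria contain no parameters. So a permutation of the parameters, or of the
semipropositional variables of one type, takes proofs to proofs. Consequently we
may assume that the proper symbols of a proof avoid any given finite set.

\begin{lemma}\label{L:adm}
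For every $W$, the rules
\[
\frac{\cG}{\cG\mid S}\ \textnormal{(ew)},\qquad
\frac{\cG\mid\Gamma_1,\Gamma_2\To\Delta_1,\Delta_2}
     {\cG\mid\Gamma_1,\fr\To\Delta_1\mid\Gamma_2\To\fr,\Delta_2}\
\textnormal{(sp)},
\]
where $\fr$ is a semipropositional variable of either type, are hp-admissible for
$\Gn4[W]$.
\end{lemma}

\begin{proof}
For (ew), make the proper symbols avoid $S$ and add $S$ to every node.

For (sp), make the proper symbols differ from $\fr$ and use induction on height.
Let the premise be an axiom. If its displayed sequent is not atomic, then $\cG$ is
an axiom. If it is atomic, then an assignment falsifying both new sequents
falsifies it too, by addition of the two inequalities. In both cases the
conclusion is an axiom.

If the last inference is by $\ch$ or has its principal formula in $\cG$, apply the
induction hypothesis to its premises and repeat it. Otherwise each of its premises
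has exactly one sequent that inherits the nonprincipal members of the displayed
sequent. Split that sequent by the induction hypothesis, putting its new members
in the half to which the principal formula belongs. Then repeat the inference on
that half.
\end{proof}

\begin{theorem}\label{T:inv}
For every $W$, all rules of $\Gn4[W]$ are hp-invertible in it.
\end{theorem}

\begin{proof}
A premise of $\ch$ is obtained from the conclusion by (ew). The premise of
$(\forall{\To})$ or $({\To}\exists)$ is obtained by (sp), which splits off the
principal formula, followed by (ew).

Consider an application of one of the other four rules, with conclusion $\cH$,
principal formula occurrence $F$, and a premise $\cH'$. Let $D$ be a proof of
$\cH$. The proper symbol of the application, if there is one, is absent from
$\cH$, so we may assume that it is absent from $D$. We use induction on the height
of $D$.

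If $\cH$ is an axiom, so is $\cH'$, which contains all atomic sequents of $\cH$.
If $F$ is principal in the last inference of $D$, then an immediate subproof
proves $\cH'$ after the proper symbol is renamed. Otherwise each premise of the
last inference contains exactly one copy of $F$, since the rules are
repetition-free. Apply the induction hypothesis to these copies and repeat the
inference. Its proper symbol is still absent from its conclusion, and $\ch$ places
no condition on its conclusion.
\end{proof}

\section{Constructing $\Gn4$-proofs according to tactics, and admissibility of cut}
\label{S:tact}

Fix $W$. A \emph{logical tree} for $\cH$ is a finite tree grown from $\cH$ by
backward applications of the logical rules of $\Gn4[W]$. A \emph{tactic} selects,
in a logical tree, a non-atomic member of a sequent in some leaf, if there is one.
Applying the logical rules to the selected occurrences again and again produces a
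\emph{limit tree}, which may be infinite. The tactic is \emph{fair} if, whatever
proper terms are used, every non-atomic member on every branch of the limit tree
has a copy on that branch which becomes principal. For example, the tactic that
always selects an oldest non-atomic member is fair.

A hypersequent is \emph{closable} by a finite set of critical inequalities of
pairs of $W$-terms if no real assignment satisfies these inequalities and
falsifies all its atomic sequents. Atomic sequents are never lost in a backward
application, so the premises of a closable conclusion are closable.

\begin{lemma}\label{L:clos}
A closable hypersequent has a $\Gn4[W]$-proof that uses only $\ch$.
\end{lemma}

\begin{proof}
On every branch, apply $\ch$ backward once for each block of each of the finitely
many pairs involved. By Lemma~\ref{L:block}, an assignment falsifying the atomic
sequents of a resulting leaf satisfies the given critical inequalities. Hence no
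such assignment exists, and every leaf is an axiom.
\end{proof}

Fix a list $t_1,t_2,\dots$ of closed $W$-terms in which each of them appears
infinitely often. The rules $(\forall{\To})$ and $({\To}\exists)$ reproduce their
principal formula in the premise. We choose their proper terms as follows. If the
principal occurrence is a copy of one reproduced by an application with $t_n$, we
use $t_{n+1}$. Otherwise we use $t_1$. The next lemma is the usual open-branch
argument for tableaux.

\begin{lemma}\label{L:branch}
Let $W$ be adequate for $\cH$. Let $\mathcal B$ be a branch of the limit tree for
$\cH$ produced by a fair tactic with this choice of terms. If a $W$-regular term
interpretation falsifies all atomic sequents on $\mathcal B$, then it falsifies
all sequents on $\mathcal B$.
\end{lemma}

\begin{proof}
All sentences on $\mathcal B$ have values, by adequacy. We use induction on the
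number of logical symbols in a sequent $S$ on $\mathcal B$. If $S$ is not atomic,
then by fairness it becomes the principal sequent of an application on
$\mathcal B$.

For $({\to}{\To})$, the sequents $\Gamma,\fp\To\Delta$ and $B\To\fp,A$ are false
by the induction hypothesis. The second gives $|\fp|<1-|A|+|B|$. Since
$|\fp|\leqslant1$, we get $|\fp|\leqslant|A\to B|$, and so $S$ is false.

For $({\To}{\to})$, one of $\Gamma\To\Delta$ and $\Gamma,A\To B,\Delta$ is on
$\mathcal B$ and is false. Since $|A\to B|-1=\min(0,|B|-|A|)$, the sequent $S$ is
false. For $({\To}\forall)$ and $(\exists{\To})$, use
$|\forall xA|\leqslant|\sub Axa|\leqslant|\exists xA|$.

For $(\forall{\To})$, fairness implies that $\mathcal B$ contains sequents
\[
\Gamma,\fp_1\To\Delta,\qquad \fp_{n+1}\To\fp_n,\qquad
\sub Ax{u_n}\To\fp_n\qquad(n\geqslant1),
\]
where $u_1,u_2,\dots$ is a tail of our list of terms. They all have fewer logical
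symbols than $S$, so they are false. Thus
$|\sub Ax{u_n}|>|\fp_n|\geqslant|\fp_1|$ for all $n$. The terms $u_n$ exhaust the
domain, so $|\forall xA|\geqslant|\fp_1|$, and $S$ is false. For
$({\To}\exists)$, we get $|\sub Ax{u_n}|<|\fq_n|\leqslant|\fq_1|$ in the same way.
Hence $|\exists xA|\leqslant|\fq_1|$, and again $S$ is false.
\end{proof}

\begin{theorem}\label{T:compl}
Let $W$ be adequate for $\cH$, and let a fair tactic be given. The following are
equivalent:

$(1)$ $\vdash_W\cH$;

$(2)$ $\vDash_W\cH$;

$(3)$ some logical tree for $\cH$ constructed according to the tactic has only
closable leaves.
\end{theorem}

\begin{proof}
Lemma~\ref{L:sound} shows that (1) implies (2), and Lemma~\ref{L:clos} shows that
(3) implies (1). Assume (2), and build the limit tree as in Lemma~\ref{L:branch}.

Suppose some branch has no closable node. Consider all critical inequalities of
pairs of $W$-terms, the conditions that the atomic sequents on the branch be
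false, and the range conditions for an assignment. Atomic sequents accumulate
along the branch, so every finite part of this set of conditions is solvable in
$\mathbb R$. By F1, an assignment in some value space satisfies all of them. Its
term interpretation is $W$-regular and falsifies $\cH$ by Lemma~\ref{L:branch}.
This contradicts~(2).

So every branch has a closable node. By K\"onig's lemma there are only finitely
many nonclosable nodes, and none of them is a leaf of the limit tree. At some
finite stage all of them have been expanded, and the tree at that stage
satisfies~(3).
\end{proof}

\begin{theorem}[admissibility of cut]\label{T:cut}
Suppose $W$ is adequate for both premises of
\[
\frac{\cG\mid\Gamma_1\To C,\Delta_1;\qquad\cG\mid\Gamma_2,C\To\Delta_2}
     {\cG\mid\Gamma_1,\Gamma_2\To\Delta_1,\Delta_2}\ \textnormal{(cut)}.
\]
If the premises are provable in $\Gn4[W]$, then so is the conclusion. In
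particular, cut is admissible for $\Gn4$ without any restriction.
\end{theorem}

\begin{proof}
If the displayed sequents of both premises are true, then adding their
inequalities shows that the displayed sequent of the conclusion is true. Now apply
Theorem~\ref{T:compl}.
\end{proof}

\noindent\textbf{Remark 1.}
Mid-hypersequent proofs also remain available. Suppose that $W$ is adequate for
$\cH$, that $\vdash_W\cH$, and that all sentences in $\cH$ are prenex. Apply only
the quantifier rules, fairly and with the above choice of terms. Repeat the proofs
of Lemma~\ref{L:branch} and Theorem~\ref{T:compl} with quantifier-free sequents in
place of atomic ones. We reach a node whose quantifier-free sequents cannot all be
false under some finite set of critical inequalities. Decomposing these sequents
by the two rules for $\to$ gives closable leaves. So $\cH$ has a proof with the
quantifier rules lowest, the rules for $\to$ next, and $\ch$ on top.

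\smallskip
The rule $\ch$ can be applied backward with any pair of terms. For pure sentences,
it is enough to use the pairs already present.

\begin{proposition}\label{P:six}
Let $A$ be a pure sentence, and let $W$ be adequate for $A$. Then $\vdash_WA$ iff
there is a logical tree for $A$ each of whose leaves is closable by the critical
inequalities of pairs of closed terms occurring in that leaf.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{L:clos}. For necessity, take a tree as in
Theorem~\ref{T:compl}(3), and let $\mathcal L$ be one of its leaves.

Suppose $\mathcal L$ contains a choice symbol. This symbol entered the branch when
$(\forall{\To})$ or $({\To}\exists)$ was applied to a formula $QxB$ with $x$ free
in $B$. That formula is reproduced by every later application to it, so it is
still present in $\mathcal L$. Finitely many further applications to it bring into
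the leaf all the terms needed for closing it.

Suppose $\mathcal L$ contains no choice symbol. We claim that it is an axiom.
Otherwise some real assignment falsifies its atomic sequents. Its values on these
sequents are realized in a finite hs-interpretation, whose domain consists of the
terms occurring in them and one extra element. A finite interpretation has a
$W$-regular expansion, and this expansion satisfies all critical inequalities.
This contradicts the closability of $\mathcal L$.
\end{proof}

The condition on a leaf in Proposition~\ref{P:six} involves finitely many critical
inequalities, so it is decidable. If we adopt it as the definition of an axiom,
the six rules of $\Gn3$ alone suffice for pure sentences, at the cost of a harder
axiom test.

\section{The relationship of $\Gn4$ to H\'ajek's calculus}\label{S:hilb}

\begin{theorem}\label{T:hilb}
A pure sentence is provable in $\Gn4[\OH]$ iff it is provable in $\HRP$. Moreover,
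every hypersequent provable in $\Gn3$ with cut is provable in $\Gn4[\OH]$.
\end{theorem}

\begin{proof}
The second assertion follows from Theorem~\ref{T:cut}, since $\OH$ is adequate for
all formulas without choice symbols.

Let $\vdash_{\HRP}A$. The restriction of an $\OH$-regular interpretation to the
basic signature is witnessed, so it gives $A$ the value $1$ by F2(a). By
Theorem~\ref{T:compl}, $A$ is provable in $\Gn4[\OH]$.

Now let $A$ be unprovable in $\HRP$. By F2(b), $|A|<1$ in some witnessed
interpretation $M$ of the basic signature. By Lemma~\ref{L:sound}, it suffices to
expand $M$ to an $\OH$-regular interpretation. Interpret the parameters
arbitrarily. Define the \emph{rank} of $w\in\OH$ as the least number of logical
symbols in a pure formula $QxB$ with which $w$ is associated, and proceed by
recursion on rank.

Given $w$, take such a formula $QxB$ with the least number of logical symbols. The
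symbols in $\Omega(B)$ have smaller rank, so they already satisfy \eqref{E:reg}.
Lemma~\ref{L:circ} gives $\|B^\circ\|=|B|-1$. Since $M$ is witnessed, the
criterion $\pm B^\circ$ of $w$ attains its minimum over $x$ for all values of the
other variables. Let $w$ select a point of minimum.
\end{proof}

The criteria of $\OH$ do not exploit the particular points selected by other
choice symbols, but arbitrary criteria can do so. For a basic constant $c$ and a
basic unary function symbol $g$, consider the $\LukA$-sentence
\[
E=\bigl(P(c)\to P(gc)\bigr)\vee
\exists x\Bigl(\bigl(P(gx)\to P(x)\bigr)\wedge\bigl(P(gx)\to P(ggx)\bigr)\Bigr).
\]
Informally, it says that if $P$ decreases at the step from $c$ to $gc$, then $P$
has approximate local minima along $g$.

\begin{theorem}\label{T:sep}
The sentence $E$ is provable in $\Gn4$ and is not provable in $\HRP$.
\end{theorem}

\begin{proof}
In a given interpretation, write $P(u)$ for the value of $P$ at $u$, and put
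$d(u)=P(gu)-P(u)$. If $E$ has a value and $\delta>0$, then $|E|\leqslant1-\delta$
holds iff
\begin{equation}\label{E:desc}
d(c)\leqslant-\delta,\quad\text{and for every $u$,}\quad
d(u)\geqslant\delta\ \text{ or }\ d(gu)\leqslant-\delta .
\end{equation}

\smallskip\noindent\textbf{I.}
We show that $\vDash_\Omega E$, so that $E$ is provable by Theorem~\ref{T:compl}.
Suppose that $\delta=1-|E|>0$ in an $\Omega$-regular interpretation. Then
\eqref{E:desc} holds, and $\delta=-\|E^\circ\|$. Therefore
\[
\varphi(u,v)=\max\bigl(d(v)+\delta,\ \min(\delta,\,P(v)-P(u))\bigr)
\]
is the value of a criterion. Let $w$ be the unary choice symbol of this criterion
for which $w(u)$ minimizes $\varphi(u,\cdot)$.

For every $u$ we have $\varphi(u,w(u))\leqslant\varphi(u,c)\leqslant\delta$, and
hence
\begin{equation}\label{E:w1}
d(w(u))\leqslant0 .
\end{equation}
If $d(u)\leqslant-\delta$, then $\varphi(u,w(u))\leqslant\varphi(u,u)=0$. Thus
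\begin{equation}\label{E:w2}
d(u)\leqslant-\delta\quad\text{implies}\quad P(w(u))\leqslant P(u).
\end{equation}

The criterion consisting of ${\To P(w(x))}$ also has a choice symbol. So $P$
attains a minimum on the range of $w$, say at $b$. By \eqref{E:w1},
$d(b)\leqslant0$. Applying \eqref{E:desc} twice gives $d(gb)\leqslant-\delta$ and
$d(ggb)\leqslant-\delta$. Now \eqref{E:w2} yields
\[
P(w(ggb))\leqslant P(ggb)=P(b)+d(b)+d(gb)\leqslant P(b)-\delta,
\]
which contradicts the choice of $b$.

\smallskip\noindent\textbf{II.}
By F2(a), it remains to find a safe interpretation $M$ of the basic signature that
satisfies \eqref{E:desc} for some $\delta>0$. Let $V=\mathbb R\times\mathbb R$ be
ordered lexicographically, with $1=(1,0)$ and $\delta=(0,1)$.

First define an auxiliary interpretation $N$ with domain $[0,1]_V$. In it, $P$ and
$g$ are the identity. All other function symbols, including $c$, have the constant
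value $1$, and all other predicate symbols have the constant value $0$. If we make
the same definition over $\mathbb R$, every formula defines a continuous function
on a cube and so is witnessed. For a fixed formula, being witnessed in this
interpretation is a first-order property of the value space. All value spaces are
elementarily equivalent, so $N$ is witnessed.

The domain of $M$ consists of $[0,1]_V$ and new elements $z_0,z_1,\dots$\,. For
$v\in[0,1]_V$ and $n\geqslant0$, put
\begin{gather*}
\pi(v)=v,\qquad \pi(z_n)=1-n\delta,\qquad g(z_n)=z_{n+1},\\
g(v)=v+\delta\ \text{ if }v\leqslant1-\delta,\qquad
g(v)=z_0\ \text{ if }v>1-\delta .
\end{gather*}
Interpret $P$ by $\pi$. All other function symbols, including $c$, have the
constant value $z_0$, and all other predicate symbols have the constant value $0$.
Then $d(c)=-\delta$. For each $u$, either $d(u)=\delta$, or $gu$ is some $z_n$ and
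$d(gu)=-\delta$. So \eqref{E:desc} holds.

To see that $M$ is safe, we prove the following by induction on a pure formula
$B$: there is an integer $k\geqslant0$ such that, for every valuation $\nu$, the
value $|B|_{M,\nu}$ exists and differs from $|B|_{N,\pi\circ\nu}$ by at most
$k\delta$.

For atomic formulas, this follows by induction on terms, because $\pi(gu)$ and
$\pi(u)$ always differ by at most $\delta$. For an implication, add the two
constants. Consider $\forall xB$, where $k$ works for $B$. Let
$m=|\forall xB|_{N,\pi\circ\nu}$, and let $X$ be the set of values of $B$ in $M$
as $x$ varies. Then $m-k\delta$ is a lower bound of $X$. Since the infimum $m$ is
attained in $N$ and $\pi$ is surjective, some element of $X$ is at most
$m+k\delta$. The interval $[m-k\delta,m+k\delta]$ of $V$ is order-isomorphic to a
closed bounded interval of real numbers. So $X$ has an infimum in $V$, and it lies
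in this interval. The case of $\exists xB$ is symmetric.
\end{proof}

We now determine exactly how much $\Gn4$ adds to $\HRP$. The
\emph{de-Skolemization rule} on pure sentences is
\[
\frac{\exists\vec y\ \sub Bx{f(\vec y\,)}}{\exists\vec y\,\forall xB}\ \sk,
\]
where $x,\vec y$ are distinct variables, $f$ is a basic function symbol absent
from $B$, and $f(\vec y\,)$ is free for $x$ in $B$.

\begin{theorem}\label{T:sk}
The pure sentences provable in $\Gn4$ form the least set that contains all pure
sentences provable in $\HRP$ and is closed under modus ponens and $\sk$.
Consequently, $\sk$ is not admissible for $\HRP$.
\end{theorem}

\begin{proof}
The last assertion follows from the first and Theorem~\ref{T:sep}.

\smallskip\noindent\textbf{I.}
By Theorems \ref{T:hilb} and \ref{T:compl}, the pure sentences provable in $\Gn4$
include those provable in $\HRP$ and are closed under modus ponens. Suppose the
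premise of $\sk$ is provable, and let $M$ be $\Omega$-regular. Let
$\tau(\vec y\,)$ be the symbol associated with $\forall xB$, applied to the free
variables of $\forall xB$.

Define a translation $*$ of terms, and thereby of criteria, by recursion on level
and on terms. It sends $f(\vec s\,)$ to $\tau(\vec s\,{}^*)$, replaces each symbol
$w[\bK,z,\vec u\,]$ by $w[\bK^*,z,\vec u\,]$, and keeps all other symbols. Let
$M^*$ have the domain and predicates of $M$, and let it give each term $s$ the
value that $s^*$ has in $M$. Then $\|\bK\|_{M^*}=\|\bK^*\|_M$ for every criterion
$\bK$, so $M^*$ is $\Omega$-regular. Hence the premise of $\sk$ has the value $1$
in $M^*$.

The formula $B$ has the same values in $M^*$ and $M$, and by
Lemma~\ref{L:circ} the term $\tau(\vec y\,)$ minimizes it over $x$. So the value of
the premise in $M^*$ is the value of the conclusion in $M$. By
Theorem~\ref{T:compl}, the conclusion is provable.

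\smallskip\noindent\textbf{II.}
Let $\mathcal T$ be any set with the stated closure properties, and let $A$ be a
pure sentence provable in $\Gn4$. Then $\vdash_WA$ for some finite closed
$W\supseteq\Omega(A)$, and so $\vDash_WA$. List $W$ as $w_1,\dots,w_m$ in order of
nondecreasing level. Choose distinct basic symbols $f_1,\dots,f_m$ of the same
arities that occur neither in $A$ nor in the criteria of $W$. Let
$\bK_i(x,\vec y\,)$ be the criterion of $w_i$ with every $w_j$ replaced by $f_j$.
It contains $f_j$ only for $j<i$.

Write $\langle v\rangle=\min(1,\max(0,v))$. By F3, there is a quantifier-free pure
formula $C_i(x,z,\vec y\,)$, with $z$ a new variable, whose value is
\[
\bigl\langle1+\|\bK_i(z,\vec y\,)\|-\|\bK_i(x,\vec y\,)\|\bigr\rangle .
\]
Put $B_i(x,\vec y\,)=\forall zC_i$. Then $|B_i(d,\vec e\,)|=1$ iff $d$ minimizes
$\|\bK_i(\cdot,\vec e\,)\|$.

In a witnessed interpretation, such a $d$ exists for every $\vec e$. Indeed, the
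values of $\|\bK_i(\cdot,\vec e\,)\|$ lie between two integers. Let $l$ be the
greatest integer that is a lower bound for them. By F3, the function
$\langle\|\bK_i(\cdot,\vec e\,)\|-l\rangle$ is given by a formula, so it attains
its minimum. This minimum is less than $1$, so any point at which it is attained
also minimizes $\|\bK_i(\cdot,\vec e\,)\|$.

Let $S_i=\forall\vec y\,B_i(f_i(\vec y\,),\vec y\,)$. A witnessed model of
$S_1,\dots,S_m$ becomes $W$-regular when each $w_i$ is interpreted as $f_i$ (and
the parameters arbitrarily). So it is a model of $A$. By F2(b) and F2(c), there is
an $n\geqslant1$ such that $\vdash_{\HRP}A_m$, where
\[
A_0=A,\qquad A_i=(S_i^{\,n}\to A_{i-1}).
\]
Thus $A_m\in\mathcal T$. In every witnessed interpretation,
\begin{align*}
|A_i|&=\bigl|\exists\vec y\,\bigl(B_i(f_i(\vec y\,),\vec y\,)^n\to
A_{i-1}\bigr)\bigr|,\\
|A_{i-1}|&=\bigl|\exists\vec y\,\forall x\,\bigl(B_i(x,\vec y\,)^n\to
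A_{i-1}\bigr)\bigr|.
\end{align*}
The first equality holds because the infimum defining $S_i$ is attained. The
second holds because $B_i(\cdot,\vec e\,)$ always takes the value $1$. By F2(b),
the corresponding implications are provable in $\HRP$. The symbol $f_i$ occurs
neither in $B_i$ nor in $A_{i-1}$. Hence modus ponens, $\sk$, and modus ponens
again lead from $A_i\in\mathcal T$ to $A_{i-1}\in\mathcal T$. After $m$ steps we
have $A\in\mathcal T$.
\end{proof}

\section{Proof search with finitely many choice symbols}\label{S:loc}

Call a pure sentence $A$ \emph{locally provable} if it is provable in
$\Gn4[\Omega(A)]$. By Proposition~\ref{P:six}, searching for such a proof amounts
to searching with the rules of $\Gn3$, a decidable test for leaves, and finitely
many extra function symbols computed from $A$.

A subformula occurrence is \emph{positive} if it lies in the antecedents of an even
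number of implications, and \emph{negative} otherwise. Positive occurrences of
$\forall$ and negative occurrences of $\exists$ are \emph{strong}. The other
quantifier occurrences are \emph{weak}.

\begin{theorem}\label{T:loc}
Let $A$ range over pure sentences.

$(1)$ If $A$ is provable in $\Gn3$, then it is locally provable. If it is locally
provable, then it is provable in $\HRP$. Neither implication can be reversed.

$(2)$ Suppose $A$ has a proof in $\Gn3$ with cut in which all cut formulas are
built with $\to$ from atomic sentences and closed instances of subformulas of $A$.
Then $A$ is locally provable.

$(3)$ Suppose $A$ has no function symbols of positive arity, and no subformula
occurrence beginning with a strong quantifier has a free variable bound in $A$ by
a weak quantifier. Then $A$ is locally provable iff it is valid.
\end{theorem}

\begin{proof}
1. The implications follow from $\varnothing\subseteq\Omega(A)\subseteq\OH$ and
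Theorem~\ref{T:hilb}.

The sentence $A_1=\exists x(P(x)\to\forall yP(y))$ has the value $1$ whenever it
is witnessed, so it is locally provable by Theorem~\ref{T:compl}. Its
unprovability in $\Gn3$ is known \cite{BM,Ger23}; here is a direct argument. In a
$\Gn3$-search tree for $A_1$, follow the right premises of $({\To}{\to})$ up to a
leaf. The atomic sequents of this leaf have the forms ${\To\fq}$, or $\fq\To\fq'$
with $\fq'$ introduced after $\fq$, or $\fq,P(s_i)\To P(a_i)$. Number those of the
last form by $i=1,\dots,m$ in the order of their appearance. Each $a_i$ is the
proper parameter of the step at which its sequent appears. So the $a_i$ are
distinct, and $s_i\ne a_j$ for $j\geqslant i$. Put $\eta=1/(m+1)$. Give $P(a_i)$
the value $1-i\eta$, and give all other sentences $P(s)$ the value $1$. Give the
variables $\fq$, in the order of their introduction, strictly decreasing values in
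$(1-\eta,1)$. All atomic sequents of the leaf are then false, so the leaf is not
an axiom.

The sentence $A_2=\exists x(P(x)\to P(gx))$ has the value $1$ whenever $P$ attains
its minimum, so it is provable in $\HRP$ by F2(b). Take $V$ and $\delta$ as in
part~II of the proof of Theorem~\ref{T:sep}. On the natural numbers, put
$g(n)=n+1$ and $P(n)=1-n\delta$. The matrix of $A_2$ has the constant value
$1-\delta$. So this interpretation is $\Omega(A_2)$-regular however the one choice
symbol is interpreted, and $|A_2|<1$. By Lemma~\ref{L:sound}, $A_2$ is not locally
provable.

2. Going up from the root, we see that $\Omega(A)$ is adequate for every
hypersequent of such a proof. Theorem~\ref{T:cut} removes the cuts one at a time,
starting from the top.

3. A locally provable sentence is valid by Theorem~\ref{T:sound}. Suppose $A$ is
not locally provable. Then $|A|<1$ in some $\Omega(A)$-regular interpretation $M$.
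Going from outer quantifiers to inner ones, attach an element of $M$ to each
strong occurrence $QxB$ as follows. Its free variables are bound by strong
quantifiers, and we give them the elements already attached to those quantifiers.
We then attach to $QxB$ a point at which its extremum is attained.

Let $M_0$ be the restriction of $M$, in the signature of $A$, to a finite nonempty
set containing these elements and the values of the constants of $A$. Let $C$ be a
subformula occurrence of $A$. Consider any valuation in $M_0$ that gives the
attached elements to those free variables of $C$ that are bound by strong
quantifiers. Then $|C|_{M_0}\leqslant|C|_M$ if $C$ is positive, and
$|C|_{M_0}\geqslant|C|_M$ if $C$ is negative. This follows by induction on $C$,
using the attached element at a strong quantifier and the inclusion of domains at
a weak one.

Hence $|A|_{M_0}<1$. Since $M_0$ is finite, this condition is a Boolean
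combination of linear inequalities in finitely many values of predicates. By F1 it
has a solution with real values in $[0,1]$, so $A$ is not valid.
\end{proof}

\noindent\textbf{Remark 2.}
Among sentences without function symbols of positive arity, the class in
Theorem~\ref{T:loc}(3) contains all prenex $\forall^*\exists^*$-sentences and all
one-variable sentences. For the latter, a separate cut-free calculus was given in
\cite{BM}. The sentence $A_1$ shows that $\Gn3$ is incomplete on this class.

\section{Conclusion}

The calculus $\Gn4$ keeps the repetition-free, hp-invertible rules of $\Gn3$ and,
over its larger set of terms, admits cut. Identify each calculus with the set of
pure sentences that it proves. Then Theorems \ref{T:sound}, \ref{T:hilb},
\ref{T:sep}, and \ref{T:loc} give
\[
\Gn3\subsetneq\{\text{locally provable}\}\subsetneq\HRP=\Gn4[\OH]
\subsetneq\Gn4\subseteq\{\text{valid}\}.
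\]
By Theorem~\ref{T:sk}, the step from $\HRP$ to $\Gn4$ adds exactly what
de-Skolemization requires. By \cite{Sc}, the last inclusion is proper for a
sufficiently rich signature, as it is for any sound effective calculus.

We leave the following questions open.

1. Our proof of Theorem~\ref{T:cut} is semantic. Find a syntactic cut elimination
procedure for $\Gn4$, and determine its cost.

2. Decide whether a bounded number of applications of $\sk$ suffices in
Theorem~\ref{T:sk}.

3. Develop a free-variable version of $\Gn4$ in which suitable criteria are
extracted from the linear systems at the leaves that fail to close.

\end{document}
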